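\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\steer}{\mathcal{S}}

\title{One Stratum Suffices:\\ A Short Proof that Two Shocks Identify Steerability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Hardt, and Mendler-D\"unner showed that two consecutive shocks to consumption identify the causal effect of a deterministic, responsive platform, and that one shock need not. Their proof establishes overlap by following densities through the dynamics, and then applies the adjustment formula. We give a shorter proof that needs neither step. Because the model is additive, a single value of the confounder carries the whole effect. Fubini's theorem supplies such a value, and surjectivity of the platform's response supplies every action at that value. The Jacobian hypothesis of the original theorem enters only in a supplementary statement about discontinuous effects.
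\end{abstract}

\section{Introduction}

How can an auditor learn the effect of recommendations that were never randomized? Why do two disturbances in user behavior reveal what one cannot? The main theorem of \citet[Theorem~1]{CHM23} answers these questions for a platform that acts as a feedback controller on its users. It states that the effect of an action on consumption, called the \emph{steerability of consumption}, is identifiable after two consumption shocks and can be unidentifiable after fewer.

The original proof follows the standard route of observational causal inference. It first shows that the previous state is admissible for adjustment. It then shows that state and action have a positive joint density, using a change-of-variables lemma, Bayes' rule, a lemma on images of positive densities, and two cited null-set properties of full-rank maps. Finally, it averages over the strata of the confounder.

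In an additive model the effect is the same in every stratum, so there is nothing to average. It is enough to find \emph{one} state at which every action occurs. To find it we work with the two shocked states, whose density can be read off the model. We never need a density for the action.

\paragraph{Contributions.}
We prove both parts of the theorem, in all dimensions and for arbitrary Borel consumption dynamics, without auxiliary lemmas. Identifiability at every pair of actions follows from Fubini's theorem and the fact that a closed set of full Lebesgue measure is the whole space. This argument uses no derivatives, so it also weakens the hypothesis on the platform. We further separate what follows from the observed law alone from what relies on evaluating conditional means at individual points, as the original proof does. The simplification concerns the positive part of the theorem. For the negative part we keep the original construction, which is already short, and supply a missing constant.

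\subsection{Background}

The model, the theorem, and the step of writing the action in terms of the two shocked states are due to \citet{CHM23}. A conference version appeared as \citet{CHM24}. Our comparisons are with the arXiv text, whose proof is the only one we have examined.

Comparing two additive regressions by subtraction is a standard identification device in econometrics; see \citet{NPV99}. The condition it leads to is that a function of the treatment can equal a function of the control variable only if both are constant. This is the measurable separability used by \citet{FHMV08}. Our proof amounts to a direct check of that condition for the feedback system. In performative prediction, \citet{MDW22} describe the obstruction that arises when the treatment is a function of the covariates, which is also the reason for the negative part here. The behavior of null sets under submersions, which appears in our supplementary statement, is classical \citep[see][]{Pon87}. We prove the little that we need.

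\section{Model}

Consumption $x_t\in\R^d$ and the platform action $u_t\in\R^p$ evolve from a possibly random initial state according to
\begin{equation}\label{eq:model}
x_t=f(x_{t-1})+g(u_{t-1})+\xi_t,\qquad u_t=h(x_t)+r(u_{t-1}),\qquad t\ge0,
\end{equation}
where $f,g,h,r$ are Borel functions. A \emph{model} consists of these functions and the law of the initial state and the noise.

\begin{assumption}[Independent noise]\label{ass:ind}
Each $\xi_t$ is independent of the history $(x_s,u_s)_{s<t}$.
\end{assumption}

This is the form in which \citet{CHM23} use their mutual independence assumption, including at $t=0$. Fix a time $T\geq2$. The auditor knows the law of the rollout $R_1=(x_{T-1},u_{T-1},x_T)$ and wants the steerability
\begin{equation}\label{eq:steer}
\steer_T(u,u'):=\E[x_T\mid \mathrm{do}(u_{T-1}:=u')]-\E[x_T\mid \mathrm{do}(u_{T-1}:=u)]=g(u')-g(u).
\end{equation}
The last equality holds because the intervention changes neither $x_{T-1}$ nor $\xi_T$. As the definition requires, $f(x_{T-1})$ and $\xi_T$ have finite means.

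\subsection{Running example}

Let $x_t$ measure a user's viewing in week $t$ and $u_t$ the volume of recommendations. Take $d=p=1$, $h(x)=x$ and $r(u)=u/2$. Then
\[
u_{T-1}=x_{T-1}+\tfrac12x_{T-2}+\tfrac14u_{T-3}.
\]
Consider users who share the same value of $x_{T-1}$. A shock in week $T-2$ spreads their recommendations over the whole line, while the term $f(x_{T-1})$ is common to all of them. Differences in their mean viewing in week $T$ are therefore differences of $g$. The general proof makes the same comparison.

\section{Identifiability from two consumption shocks}

Call a second model satisfying Assumption~\ref{ass:ind} a \emph{competitor} if it gives the same law of $R_1$. We mark its ingredients with tildes. The value $\steer_T(u,u')$ is \emph{identifiable} if all competitors agree on it, and \emph{unidentifiable} otherwise. By Assumption~\ref{ass:ind}, the function
\begin{equation}\label{eq:reg}
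m(x,u):=f(x)+g(u)+\E\xi_T
\end{equation}
is a version of $\E[x_T\mid x_{T-1}=x,\,u_{T-1}=u]$. Hence every competitor satisfies
\begin{equation}\label{eq:agree}
\tilde m(x_{T-1},u_{T-1})=m(x_{T-1},u_{T-1})\quad\text{almost surely.}
\end{equation}

To reach a conclusion about \emph{every} pair $u,u'$, the original proof treats this conditional mean as known at each point of the support of $(x_{T-1},u_{T-1})$; compare \citet[Definition~1]{MDW22}. We call this the \emph{pointwise convention}: competitors must have $\tilde m=m$ throughout that support. Alternatively, one can require $g$ and $\tilde g$ to be continuous. Without some such understanding the claim about every pair is false, because $g$ can be altered at a single point (Appendix~\ref{app:point}). We prove the claim under either understanding, and also show what holds under neither.

\subsection{Key assumptions}

Both definitions are those of \citet{CHM23}.

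\begin{definition}[Consumption shock]
A shock occurs at time $t$ if $\xi_t$ has a density $p_t$ that is positive on all of $\R^d$.
\end{definition}

\begin{definition}[Responsive platform action]
Put $q_c(y):=r(h(y)+c)$. The platform is responsive if, for each $c\in\R^p$, the map $q_c:\R^d\to\R^p$ is onto, is $C^1$, and has a Jacobian of rank $\min(p,d)$ everywhere.
\end{definition}

\subsection{General identifiability result}

The following is Theorem~1 of \citet{CHM23}, with the treatment of null sets made explicit. It is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:model} under Assumption~\ref{ass:ind}, with a responsive platform and an auditor who observes $R_1$.
\begin{enumerate}
\item If shocks occur at times $T-2$ and $T-1$, then steerability is identifiable. Precisely, every competitor satisfies $\tilde\steer_T(u,u')=\steer_T(u,u')$
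\begin{enumerate}
\item for all $u,u'\in\R^p$, under the pointwise convention or whenever $g$ and $\tilde g$ are continuous;
\item for all $u,u'$ outside a Lebesgue-null subset of $\R^p$, with no convention and no continuity.
\end{enumerate}
\item With fewer shocks, for any $f,g,h,r$ there is a law of $(x_{T-2},u_{T-2})$ under which $\steer_T(u,u')$ is unidentifiable for all $u\neq u'$.
\end{enumerate}
\end{theorem}

Parts 1(a) and 2 make up the original theorem, and 1(b) is the supplement. The proof of 1(a) uses only that each $q_c$ is continuous and onto. In the running example, $h$ could therefore be any continuous surjection, including one with kinks or one that ignores small changes in viewing. Part~1 does not require competitors to be responsive or to have shocks.

The new route also avoids a faulty step. The original argument asserts that $q_c$ sends null sets to null sets (Lusin's condition (N)). This fails when $d>p$, since the projection $\R^2\to\R$ sends a line onto $\R$. Part 1(a) needs no property of this kind, and 1(b) applies it only between spaces of equal dimension, where it is valid.

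\begin{thebibliography}{9}

\bibitem[Cheng et~al.(2023)]{CHM23}
G.~Cheng, M.~Hardt, and C.~Mendler-D\"unner.
Causal inference out of control: Estimating the steerability of consumption.
arXiv:2302.04989, 2023.

\bibitem[Cheng et~al.(2024)]{CHM24}
G.~Cheng, M.~Hardt, and C.~Mendler-D\"unner.
Causal inference out of control: Estimating performativity without treatment randomization.
In \emph{International Conference on Machine Learning}, PMLR 235:8077--8103, 2024.

\bibitem[Florens et~al.(2008)]{FHMV08}
J.-P.~Florens, J.~J.~Heckman, C.~Meghir, and E.~Vytlacil.
Identification of treatment effects using control functions in models with continuous, endogenous treatment and heterogeneous effects.
\emph{Econometrica}, 76(5):1191--1206, 2008.

\bibitem[Mendler-D\"unner et~al.(2022)]{MDW22}
C.~Mendler-D\"unner, F.~Ding, and Y.~Wang.
Anticipating performativity by predicting from predictions.
In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2208.07331.

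\bibitem[Newey et~al.(1999)]{NPV99}
W.~K.~Newey, J.~L.~Powell, and F.~Vella.
Nonparametric estimation of triangular simultaneous equations models.
\emph{Econometrica}, 67(3):565--603, 1999.

\bibitem[Ponomarev(1987)]{Pon87}
S.~P.~Ponomarev.
Submersions and preimages of sets of measure zero.
\emph{Siberian Mathematical Journal}, 28(1):153--163, 1987.

\end{thebibliography}

\appendix

\section{Why the null set in Part 1(b) cannot be removed}\label{app:point}

In any model, all but countably many $v\in\R^p$ satisfy $P(u_t=v)=0$ for every $t<T$. Change $g$ at one such $v$ and nowhere else. The trajectory up to time $T$ is almost surely unchanged, as are the shocks and the platform. Yet by \eqref{eq:steer}, $\steer_T(u,v)$ changes for every $u\ne v$. So the law of $R_1$ alone never determines steerability at every pair among all Borel models.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

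Relabel time so that $T=2$.

\subsection{Part 1: Identifiability}

Fix a competitor. Under the pointwise convention, let $Z$ be the support of $(x_1,u_1)$. Otherwise let $Z=\{m=\tilde m\}$ and recall \eqref{eq:agree}. In both cases $(x_1,u_1)\in Z$ almost surely, and $m=\tilde m$ on $Z$. Write $Z_x=\{u:(x,u)\in Z\}$. If $u,u'\in Z_x$, then \eqref{eq:steer} and \eqref{eq:reg} give
\[
\steer_2(u,u')=m(x,u')-m(x,u)=\tilde m(x,u')-\tilde m(x,u)=\tilde\steer_2(u,u').
\]
So it suffices to find one $x$ for which $Z_x$ is all of $\R^p$ in case (a), or almost all of it in case (b).

\paragraph{Choosing the stratum.}
Condition on a value of $(x_{-1},u_{-1})$ for which $(x_1,u_1)\in Z$ still holds almost surely, and put $c=r(u_{-1})$. Then $u_1=h(x_1)+q_c(x_0)$, and $(x_0,x_1)$ has at $(y,x)$ the density
\[
p_0\bigl(y-f(x_{-1})-g(u_{-1})\bigr)\;p_1\bigl(x-f(y)-g(h(y)+c)\bigr)>0 .
\]
Hence $h(x)+q_c(y)\in Z_x$ for Lebesgue-almost every $(y,x)$. By Fubini's theorem we can fix an $x$ such that
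\begin{equation}\label{eq:key}
q(y):=h(x)+q_c(y)\in Z_x\qquad\text{for almost every }y\in\R^d.
\end{equation}

\paragraph{Conclusion of (a).}
The set $Z_x$ is closed, being either a section of the support or a level set of the continuous function $g-\tilde g$. Since $q$ is continuous, \eqref{eq:key} holds for every $y$. Since $q$ is onto, $Z_x=\R^p$. \qed

\paragraph{The supplement (b).}
Let $N=\R^p\setminus Z_x$, so that $q^{-1}(N)$ is null by \eqref{eq:key}. A $C^1$ map $\R^n\to\R^n$ is locally Lipschitz and so sends null sets to null sets. In particular $d\ge p$: otherwise $(y,z)\mapsto q(y)$ would send the null set $\R^d\times\{0\}\subset\R^p$ onto $\R^p$. Thus the Jacobian of $q$ has rank $p$.

Given $v\in\R^p$, pick $y$ with $q(y)=v$, and a linear map $\pi:\R^d\to\R^{d-p}$ such that $\Phi=(q,\pi)$ has invertible Jacobian at $y$. By the inverse function theorem, the image of $\Phi$ contains a nonempty open box $I\times J$ with $v\in I$. (If $d=p$, omit $\pi$ and $J$.) Then $(N\cap I)\times J$ lies in the null set $\Phi(q^{-1}(N))$, so $N\cap I$ is null. Countably many such $I$ cover $\R^p$, so $N$ is null. \qed

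\subsection{Part 2: Unidentifiability}

Following \citet{CHM23}, start the system at $(x_0,u_0)=(0,0)$. Then $u_1=k(x_1)$, where $k(x):=h(x)+r(0)$. Given $u\neq u'$, choose a bounded smooth $\Delta:\R^p\to\R^d$ with $\Delta(u)\ne\Delta(u')$. Keep $h$, $r$, $\xi_2$ and the starting point, and set
\[
\tilde g=g+\Delta,\qquad \tilde f=f-\Delta\circ k,\qquad \tilde\xi_1=\xi_1+\Delta(k(0))-\Delta(0).
\]
The constant added to $\xi_1$ makes $\tilde x_1=x_1$, and it preserves independence and the presence or absence of a shock.\footnote{The original construction omits this constant. If $\xi_1$ is a shock and one wants to keep its law unchanged, one can instead reset the single value $\tilde f(0):=f(0)-\Delta(0)$, since $x_1\ne0$ almost surely.} Consequently $\tilde u_1=u_1$ and
\[
\tilde x_2=x_2+\Delta(u_1)-\Delta(k(x_1))=x_2 .
\]
The two models produce the same rollout, while $\tilde\steer_2(u,u')-\steer_2(u,u')=\Delta(u')-\Delta(u)\neq0$. \qed

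\end{document}
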